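# SWITCH ON A MISS: A SHORT PROOF OF TARGET-COVERED OFF-POLICY EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Off-policy evaluation estimates the return of a target policy from data logged by another policy. Zhao & Qin (2026) proved that backward ridge regression with shrunken advantage corrections needs only $\tilde O(C_eH^6d/\varepsilon^2)$ trajectories under target coverage and replacement-policy linear realizability. Their proof builds an auxiliary run of the algorithm, couples it to the real run, and controls its errors both at observed pairs and under population distributions. We prove the same theorem, for the same estimator, with neither the auxiliary run nor the population confidence bounds. We compare the estimator with a policy that follows the computed correction where its confidence interval is right, and switches fully to the target where the interval misses. This policy is realizable and has controlled bias on every dataset. The remaining randomness is handled by Hoeffding's lemma and a determinant recursion. The resulting constants are slightly smaller.

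## 1 INTRODUCTION

A policy must often be assessed from logged trajectories before it can be deployed. With linear features, how much data this takes depends on which value functions the features represent. Representing only the target's values can require exponentially many trajectories (Jia et al., 2024). Polynomially many suffice when all policies are represented and covered and the logger is known (Tkachuk et al., 2026). Zhao & Qin (2026, Theorem 3.1) allow an unknown logger, cover only the target, and represent only the policies that sometimes replace a logged action by a target action. We ask how short a complete proof of their theorem can be.

Their estimator adds estimated advantages to logged returns. Each correction is the point of a confidence interval nearest zero. If the interval contains the true advantage, the correction amounts to a partial replacement, and the next regression has a linear mean. The difficulty is that some intervals may miss: the radius is too small for a guarantee over all state–action pairs at once. A miss threatens both linearity and the bias bound. The original proof restores linearity through a second, projected run of the algorithm, and restores the bias bound through further confidence events.

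One choice repairs both. Wherever an interval misses, let the policy used in the analysis take a fresh target action with probability one. This is a legitimate replacement, and it leaves no advantage uncorrected. Misses then matter only if they enter a regression label, and only polynomially many pairs do so.

The paper makes two contributions. **1) A deterministic bias bound.** A comparison policy read off from the actual run is realizable, and is close to the target in value whenever the widths are small, regardless of which intervals miss (Lemma 4.1). **2) A short proof at full strength.** This yields the original finite-sample bound and explicit sample count (Theorem 3.1 and Corollary 3.2). The proof consists of Lemma 2.1, Section 4 and Appendix A. Beyond elementary inequalities and linear algebra, it uses only Hoeffding's lemma.

## 2 FROM CONFIDENCE INTERVALS TO A COMPARISON POLICY

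**Model and data.** The MDP has horizon $H\ge1$, finite state layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set and a known initial state $s_1$. Write $X_h=(S_h,A_h)$. Given the past through $X_h=x$, the reward $R_h$ and the next state are independent. The reward has a Borel law on $[0,1]$ with mean $r_h(x)$, and the next state has law $P_h(\cdot\mid x)$. Policies are stochastic and memoryless, with action values $q_h^\pi$ and expected return $J(\pi)$.

The target $e$ is fixed and known. The data are iid complete trajectories of an unknown logger $b$, and $\mu_h$ is the law of $X_h$ under $b$. For a function $f$ of stage-$h$ pairs, write
$$f(s,\pi)=\sum_a\pi_h(a\mid s)f(s,a).$$

### 2.1 Switching when an interval misses

Suppose a true advantage is $1$ and its interval is $[-0.1,0.1]$. The computed correction is zero. Projecting it onto the segment from zero to the advantage changes nothing, and leaves an error five times the interval's length. An analysis based on projection must therefore show that such pairs contribute little under the target. Substituting the advantage itself leaves no error.

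**Lemma 2.1 (Switch on a miss).** *Let $I$ be a closed interval of length $2c$, let $g$ be its point nearest zero, and let $\Delta\in\mathbb R$. Put $\bar g=g$ if $\Delta\in I$, and $\bar g=\Delta$ otherwise. Then $\bar g=\lambda\Delta$ for some $\lambda\in[0,1]$, and $|\Delta-\bar g|\le2c$.*

*Proof.* If $\Delta\notin I$, take $\lambda=1$. If $\Delta\in I$, then $|\Delta-g|\le2c$, and $g$ is either zero or the endpoint of $I$ between zero and $\Delta$. ∎

The case $\Delta\in I$ is the observation of Zhao & Qin (2026, Lemma 2.1). Adding the other case removes its hypothesis.

### 2.2 The policies that switching produces

Given weights $\lambda_h(s,a)\in[0,1]$, the *replacement policy* $\rho$ draws $a\sim b_h(\cdot\mid s)$ and, with probability $\lambda_h(s,a)$, discards it for a fresh draw from $e_h(\cdot\mid s)$. Thus, for every $f$,
$$f(s,\rho)=\sum_ab_h(a\mid s)\big[f(s,a)+\lambda_h(s,a)\big(f(s,e)-f(s,a)\big)\big].\tag{1}$$
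The two assumptions are those of Zhao & Qin (2026).

**Assumption 1 (Replacement-policy linear realizability).** Known features $\phi_h(x)\in\mathbb R^d$ satisfy $\|\phi_h(x)\|_2\le L_\phi$. For each replacement policy $\rho$ and stage $h$, some $\theta$ with $\|\theta\|_2\le L_\theta$ satisfies $q_h^\rho(x)=\phi_h(x)^\top\theta$ at all stage-$h$ pairs.

**Assumption 2 (Target coverage).** For some $C_e\ge1$, we have $\mathbb P_e(X_h=x)\le C_e\mu_h(x)$ for all $h$ and $x$.

The bounds $L_\phi,L_\theta,C_e$ are known. Set $F=\max\{1,L_\phi\}$, $B=\max\{1,FL_\theta\}$ and $\psi_h=B\phi_h/F$. Then $\|\psi_h\|_2\le B$, and each $q_h^\rho$ equals $\psi_h^\top\theta$ for some $\|\theta\|_2\le1$.

## 3 THE ESTIMATOR AND ITS ERROR BOUND

Split $Hn$ trajectories into blocks $D_1,\dots,D_H$ of size $n$. The superscript $h,j$ refers to trajectory $j$ of $D_h$. Write $\psi_h^j=\psi_h(X_h^{h,j})$ and $\|v\|_{V^{-1}}=\sqrt{v^\top V^{-1}v}$.

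> **Algorithm 1 (Zhao & Qin, 2026), with radius $\beta$.** For $h=H,\dots,1$:
>
> 1. Form the labels $Y_h^j=\sum_{t=h}^HR_t^{h,j}+\sum_{t=h+1}^Hg_t(X_t^{h,j})$.
> 2. Set $V_h=I_d+\sum_j\psi_h^j(\psi_h^j)^\top$ and $\hat\theta_h=V_h^{-1}\sum_j\psi_h^jY_h^j$.
> 3. Set $\hat q_h(x)=\mathrm{clip}_{[0,H]}(\psi_h(x)^\top\hat\theta_h)$ and $w_h(x)=\min\{1,\|\psi_h(x)\|_{V_h^{-1}}\}$.
> 4. Let $I_h(s,a)$ be the closed interval with center $\hat q_h(s,e)-\hat q_h(s,a)$ and radius $c_h(s,a)=\beta[w_h(s,e)+w_h(s,a)]$. Let $g_h(s,a)$ be its point nearest zero.
>
> Return $\hat J=\hat q_1(s_1,e)$.

The original description also clips $g_h$ to $[-H,H]$. This has no effect, because the center of $I_h$ already lies in that range. The function $g_1$ does not affect the output.

For $n\ge1$ and $0<\delta<1$, define
$$\tau=\sqrt{\tfrac12H^3\log(4nH^2/\delta)},\qquad \gamma=\frac2n\Big[d\log(1+nB^2/d)+\log(2H/\delta)\Big].$$

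**Theorem 3.1 (Evaluation under target coverage).** *Under Assumptions 1 and 2, for every $n\ge1$ and every fixed $\beta\ge H+\tau$, with probability at least $1-\delta$,*
$$|\hat J-J(e)|\le(4H-3)\,\beta\sqrt{C_e\gamma}.\tag{2}$$
*The estimator is a measurable function defined on all datasets, and is the same function for all compatible MDPs, reward laws and loggers.*

The original radius is
$$\beta_0=H+3H\sqrt{2H\log(8nH^2/\delta)}\ \ge\ H+6\tau.$$
Taking $\beta=\beta_0$ gives Theorem 3.1 of Zhao & Qin (2026), with their error bound divided by $\sqrt2$.

**Corollary 3.2 (Explicit sample count).** *Let $0<\varepsilon\le H$, and put*
$$G=d+\log(2H/\delta)+d\log(1+B^2),\qquad U=1+\log(8H^2/\delta).$$
*Take any $M\ge1184\,C_eH^5GU/\varepsilon^2$ and $n=\lceil64M\log^2(64M)\rceil$. With $\beta=\beta_0$, Algorithm 1 applied to the first $Hn$ trajectories has error at most $\varepsilon$ with probability at least $1-\delta$. Hence $\tilde O(C_eH^6d/\varepsilon^2)$ trajectories suffice.*

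The original prescription, $M=1+128\,C_eH^4G/\varepsilon^2+2304\,C_eH^5GU/\varepsilon^2$, is an admissible choice. Appendix B gives the arithmetic.

A replacement policy uses only actions supported by $b$ or $e$. Both results therefore also hold when all such policies, or all policies, are realizable with the same norm bound.

## 4 WHY ONE RUN OF THE ESTIMATOR IS ENOUGH

We first bound the bias of a comparison policy on an arbitrary dataset. We then show that the estimator tracks this policy's value. The two probability bounds needed are proved in Appendix A.

### 4.1 A bias bound on every dataset

Run Algorithm 1. Starting from $u_{H+1}=0$, define for $h=H,\dots,1$
$$q_h(x)=r_h(x)+\sum_{s'}P_h(s'\mid x)\,u_{h+1}(s',b),\tag{3}$$
$$u_h(s,a)=\begin{cases}q_h(s,a)+g_h(s,a)&\text{if }q_h(s,e)-q_h(s,a)\in I_h(s,a),\\ q_h(s,e)&\text{otherwise.}\end{cases}\tag{4}$$
Call a pair *valid* in the first case of (4). The functions $q_h$ and $u_{h+1}$ depend only on $D_{h+1},\dots,D_H$.

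Below, $\mathbb E_e$ averages over a fresh target trajectory with the dataset held fixed. Put $\Lambda_h=\mathbb E_{x\sim\mu_h}w_h(x)^2$. Summing Assumption 2 over actions gives $\mathbb P_e(S_h=s)\le C_e\mathbb P_b(S_h=s)$. So $\mathbb P_e(S_h=s)\pi_h(a\mid s)\le C_e\mu_h(s,a)$ holds for $\pi=b$ as well as for $\pi=e$. By Cauchy–Schwarz,
$$\mathbb E_e\,w_h(S_h,\pi)\le\sqrt{C_e\Lambda_h},\qquad\pi\in\{b,e\}.\tag{5}$$

**Lemma 4.1 (Comparison policy).** *On every dataset, the $q_h$ are the action values of a replacement policy, $q_h$ and $u_h$ take values in $[0,H-h+1]$, and*
$$|J(e)-q_1(s_1,e)|\le4\beta\sum_{h=2}^H\sqrt{C_e\Lambda_h}.\tag{6}$$

*Proof.* Apply Lemma 2.1 with $\Delta=q_h(s,e)-q_h(s,a)$. At every pair, valid or not, there is $\lambda_h(s,a)\in[0,1]$ with
$$u_h(s,a)=q_h(s,a)+\lambda_h(s,a)\Delta,\qquad|q_h(s,e)-u_h(s,a)|\le2c_h(s,a).$$
Let $\rho$ be the replacement policy with these weights. By (1), $u_h(s,b)=q_h(s,\rho)$, so (3) is the Bellman equation of $\rho$. Thus $q_h=q_h^\rho$. The range claim follows, since $u_h$ is a convex combination of values of $q_h$.

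Averaging (3) under the target gives $\mathbb E_eq_h(S_h,e)=\mathbb E_eR_h+\mathbb E_eu_{h+1}(S_{h+1},b)$. Summing over $h$,
$$J(e)-q_1(s_1,e)=\sum_{h=2}^H\mathbb E_e\big[q_h(S_h,e)-u_h(S_h,b)\big].$$
Each bracket has absolute value at most $2c_h(S_h,b)=2\beta[w_h(S_h,e)+w_h(S_h,b)]$. Now apply (5). ∎

### 4.2 Validity at the observed pairs

Along trajectory $j$ of block $D_h$, define the noise
$$\eta_h^j=\sum_{t=h}^H\big[R_t+u_{t+1}(X_{t+1})-q_t(X_t)\big],\tag{7}$$
where the term $u_{H+1}$ is zero. Its normalized effect on the prediction at $x$ is
$$z_h(x)=\sum_j\alpha_j(x)\eta_h^j,\qquad\alpha_j(x)=\frac{\psi_h(x)^\top V_h^{-1}\psi_h^j}{\|\psi_h(x)\|_{V_h^{-1}}},$$
with $\alpha_j(x)=0$ if $\psi_h(x)=0$.

**Lemma 4.2 (One regression).** *If all pairs $X_t^{h,j}$ with $t>h$ and $j\le n$ are valid, then $|\hat q_h-q_h|\le(H+|z_h|)\,w_h$ at every stage-$h$ pair.*

*Proof.* At valid pairs $u_t-q_t=g_t$, so regrouping (7) gives $Y_h^j=q_h(X_h^{h,j})+\eta_h^j$. By Lemma 4.1 and Assumption 1, $q_h=\psi_h^\top\theta$ with $\|\theta\|_2\le1$. Hence $\hat\theta_h-\theta=V_h^{-1}\big(\sum_j\psi_h^j\eta_h^j-\theta\big)$.

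Put $\ell=\|\psi_h(x)\|_{V_h^{-1}}$. Since $\|\theta\|_{V_h^{-1}}\le1$, Cauchy–Schwarz gives
$$|\psi_h(x)^\top\hat\theta_h-q_h(x)|\le\ell\,(|z_h(x)|+1).$$
If $\ell\le1$, then $w_h(x)=\ell$, and clipping cannot increase this error. If $\ell>1$, then $w_h(x)=1$, and the clipped error is at most $H$. ∎

The algorithm consults the stage-$h$ fit only at a few places. To each observed pair $(s,a)=X_h^{k,j}$ with $k<h$, attach the stage-$h$ *query*
$$K(f)=f(s,e)+f(s,a).$$
Add one stage-$1$ query, $K(f)=f(s_1,e)$. There are $nH(H-1)/2+1\le nH^2$ queries in all.

**Lemma 4.3 (Noise at the queries).** *With probability at least $1-\delta/2$, for all $h$, every stage-$h$ query satisfies $K(w_h|z_h|)\le\tau K(w_h)$.*

On this event, we show by backward induction on $h$ that every stage-$h$ query satisfies
$$K(|\hat q_h-q_h|)\le\beta K(w_h).\tag{8}$$
For the query attached to $(s,a)$, the right side of (8) is the radius of $I_h(s,a)$. The left side bounds the distance from its center to $q_h(s,e)-q_h(s,a)$. So (8) implies that the pair is valid.

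Suppose (8) holds at all stages after $h$, which is vacuous for $h=H$. Every pair $X_t^{h,j}$ with $t>h$ carries a stage-$t$ query, and is therefore valid. Lemma 4.2 now gives
$$K(|\hat q_h-q_h|)\le HK(w_h)+K(w_h|z_h|)\le(H+\tau)K(w_h)\le\beta K(w_h).$$
This completes the induction. At the stage-$1$ query, (8) and (5) give
$$|\hat J-q_1(s_1,e)|\le\beta\,w_1(s_1,e)\le\beta\sqrt{C_e\Lambda_1}.\tag{9}$$

### 4.3 From widths to the final bound

**Lemma 4.4 (Average width).** *For each $h$, $\mathbb P(\Lambda_h>\gamma)\le\delta/(2H)$.*

*Proof of Theorem 3.1.* With probability at least $1-\delta$, the event of Lemma 4.3 holds and $\Lambda_h\le\gamma$ for all $h$. Adding (6) and (9) gives
$$|\hat J-J(e)|\le[4(H-1)+1]\,\beta\sqrt{C_e\gamma},$$
which is (2).

Algorithm 1 uses only the data and $(\psi,e,s_1,\beta)$. It composes finitely many Borel operations, and $V_h\succeq I_d$ is always invertible. It is therefore measurable and defined on all datasets. The functions $q_h,u_h,z_h,\Lambda_h$ are Borel in the data for the same reason. The policy $\rho$ and the parameter $\theta$ are used only on a fixed dataset, so no measurable selection is needed. ∎

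## 5 WHAT THE ARGUMENT REMOVES

**Table 1: The two proofs of the same guarantee.**

| Step | Zhao & Qin (2026) | This paper |
|---|---|---|
| Runs of the algorithm | Real and auxiliary, shown to agree | Real only |
| Prediction confidence | At observed pairs, and under a population measure at each stage | At observed pairs and the root |
| Bias bound | Holds on a confidence event | Holds on every dataset |
| Label mean and noise | A suffix-mean lemma, then two kinds of martingale increment | The single sum (7) |
| Noise variance proxy | $9H^3$ | $H^3/4$ |

The first three rows come from definition (4). It is applied to the intervals the estimator actually computed, so no second set of labels, fits and corrections is built. Its second case has zero gap, so the target's probability of reaching an invalid pair never has to be bounded.

The last two rows come from working with $u_h$. Equation (3) centers each term of (7) by definition, and the corrected quantity $R_t+u_{t+1}$ stays in $[0,H]$.

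## 6 RELATED WORK AND DISCUSSION

**The original proof.** The estimator, the replacement class and the theorem are due to Zhao & Qin (2026), whose proof is the only earlier one we know. We keep several of their ideas and reprove them here: the valid case of Lemma 2.1, scalar ridge confidence at the pairs entering earlier labels, martingale control of the suffix noise, the width-weighted use of convexity, and the transfer (5). The new step is the switch in (4), with the deterministic bound (6) that it yields.

**Policies that exist only in the analysis.** Skipping constructions under all-policy realizability go back to Weisz et al. (2023) and were adapted to trajectory data by Tkachuk et al. (2024; 2026). For policy optimization under all-policy coverage, Zheng (2026) builds a witness policy backward from the algorithm's own fits. That construction requires confidence at every pair, obtained with a dimension-dependent radius. Ours is defined whether or not the intervals hold, which permits a radius free of $d$.

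**Standard tools.** The identity in Lemma 4.1 is a form of the performance difference lemma (Kakade & Langford, 2002). Using independent samples to obtain dimension-free widths goes back at least to Auer (2002). Lemma 4.3 uses the argument of Hoeffding (1963) and Azuma (1967). Lemma 4.4 is a multiplicative form of the elliptical potential argument (Abbasi-Yadkori et al., 2011), whose iid version appears in both Zhao & Qin (2026) and Zheng (2026).

**Scope and open questions.** Our improvements to the bound concern constants only. The proof still uses independent blocks, and it does not settle the optimal dependence on $H$. Unlike the original, it has not been formalized in a proof assistant.

## A TWO CONCENTRATION BOUNDS

### A.1 Noise at the queries

Hoeffding's lemma states that a mean-zero variable $\xi$ confined to an interval of length $H$ satisfies $\mathbb E\exp(y\xi)\le\exp(y^2H^2/8)$ for all real $y$.

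*Proof of Lemma 4.3.* Fix a stage-$h$ query $K$. Condition throughout on all blocks other than $D_h$, and on the pairs $X_h^{h,1},\dots,X_h^{h,n}$. This fixes $K$, $w_h$, the coefficients $\alpha_j$, and the functions $q_t,u_{t+1}$ for $t\ge h$. The $n$ suffixes in $D_h$ remain independent, and each follows the logger from its stage-$h$ pair.

Given a suffix through $X_t$, the variable $R_t+u_{t+1}(X_{t+1})$ has mean $q_t(X_t)$ by (3), and lies in $[0,H]$ by Lemma 4.1. Applying Hoeffding's lemma successively to the at most $H$ terms of (7) gives $\mathbb E\exp(y\eta_h^j)\le\exp(y^2H^3/8)$. Since $\sum_j\psi_h^j(\psi_h^j)^\top\preceq V_h$, we have $\sum_j\alpha_j(x)^2\le1$. Independence therefore gives, for every $x$,
$$\mathbb E\exp(y|z_h(x)|)\le\mathbb E\exp(yz_h(x))+\mathbb E\exp(-yz_h(x))\le2\exp(y^2H^3/8).$$

If $K(w_h)=0$, both sides of the claimed inequality vanish. Otherwise $Z=K(w_h|z_h|)/K(w_h)$ is a convex combination of the $|z_h(x)|$, with weights fixed by the conditioning. By convexity, $\mathbb E\exp(yZ)\le2\exp(y^2H^3/8)$. Markov's inequality with $y=4\tau/H^3$ gives
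$$\mathbb P(Z>\tau)\le2\exp(-2\tau^2/H^3)=\frac{\delta}{2nH^2}.$$
Remove the conditioning and sum over the at most $nH^2$ queries. ∎

### A.2 Average width

*Proof of Lemma 4.4.* Fix $h$. For $0\le i\le n$, put
$$W_i=I_d+\sum_{j\le i}\psi_h^j(\psi_h^j)^\top,\qquad L_i=\mathbb E_{x\sim\mu_h}\min\{1,\|\psi_h(x)\|_{W_i^{-1}}^2\},\qquad T_i=\frac{\mathbf 1\{L_i>\gamma\}}{\det W_i}.$$
Then $L_0\ge\dots\ge L_n=\Lambda_h$. With $y=\|\psi_h^{i+1}\|_{W_i^{-1}}^2$, we have $\det W_{i+1}=(1+y)\det W_i$ and $(1+y)^{-1}\le1-\frac12\min\{1,y\}$. The pair $X_h^{h,i+1}$ is a fresh draw from $\mu_h$, so
$$\mathbb E[T_{i+1}\mid\psi_h^1,\dots,\psi_h^i]\le(1-L_i/2)\,T_i\le\exp(-\gamma/2)\,T_i.$$
As $T_0\le1$, this gives $\mathbb ET_n\le\exp(-n\gamma/2)$. The arithmetic–geometric mean inequality gives $\det W_n\le(\operatorname{tr}W_n/d)^d\le(1+nB^2/d)^d$. Hence
$$\mathbb P(\Lambda_h>\gamma)\le(1+nB^2/d)^d\exp(-n\gamma/2)=\frac{\delta}{2H}.\qquad∎$$

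## B THE EXPLICIT COUNT

*Proof of Corollary 3.2.* Since $\log(8nH^2/\delta)>2$,
$$\beta_0^2\le2H^2+36H^3\log(8nH^2/\delta)\le37H^3\log(8nH^2/\delta)\le37H^3U\log(8n).$$
Since $1+nB^2/d\le8n(1+B^2)$, we also have $\gamma\le2G\log(8n)/n$. The square of the right side of (2) is therefore at most
$$1184\,C_eH^5GU\,\frac{\log^2(8n)}n\le\varepsilon^2M\,\frac{\log^2(8n)}n.$$

Put $\kappa=\log(64M)$ and $n_0=64M\kappa^2\le n$. As $M\ge1$, we have $n_0\ge1$ and $\log(8n_0)=\log8+\kappa+2\log\kappa\le4\kappa$. The function $y\mapsto\log^2(8y)/y$ decreases on $[1,\infty)$, so
$$M\,\frac{\log^2(8n)}{n}\le\frac{16M\kappa^2}{n_0}=\frac14.$$
The error is thus at most $\varepsilon$. With the smallest admissible $M$, or with the original prescription, $Hn=\tilde O(C_eH^6d/\varepsilon^2)$. ∎
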